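# BOUNDED MODELS OF CONVEX DOMAINS IN FINITELY AND INFINITELY MANY VARIABLES

Claude

*Autonomous unpublished manuscript*

John's theorem places a convex body between two homothetic ellipsoids, with a better ratio when the body is symmetric.¹⁾ Once a centre is prescribed, no linear map can repair a lack of symmetry about it. A holomorphic map sometimes can: it turns a half-plane into a disc about any given point. More generally, a convex domain in $\mathbb C^n$ without complex lines lies, in suitable coordinates, in a product of $n$ half-planes. It therefore has a *bounded model*, that is, it is biholomorphic to a bounded domain.²⁾ We ask what remains of this when the number of variables is large or infinite.

Call a convex domain in a complex Banach space *hyperbolic* if the complex discs which it contains about one of its points have bounded radii. This condition is necessary for a bounded model. We prove that in the spaces $\ell^p$ and $L^p[0,1]$, $1\le p\le\infty$, it is sufficient if and only if $p=\infty$. In particular Hilbert space contains a hyperbolic tube over a convex cone which has no bounded model. Sufficiency fails in every space that has the analytic Radon–Nikodym property and contains an infinite unconditional basic sequence.

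In $\mathbb C^n$ the same obstruction yields a bounded convex domain with a marked point about which it cannot be made even roughly symmetric. If a biholomorphic map sends the point to the origin and the domain between two homothetic balanced domains, of whatever shape, then their ratio is at least $\frac1{40}\sqrt{n/\log n}$. For the underlying extremum problem, in which the map need not be one-to-one, John's multiplier rule shows that this order is correct up to the factor $\sqrt{\log n}$.

> 1) F. John: "Extremum problems with inequalities as subsidiary conditions," Courant Anniversary Volume (1948), pp. 187–204.
>
> 2) See T. J. Barth: "Convex domains and Kobayashi hyperbolicity," Proc. Amer. Math. Soc., vol. 79 (1980), pp. 556–558; F. Bracci and A. Saracco: "Hyperbolicity in unbounded convex domains," Forum Math., vol. 21 (2009), pp. 815–825. Another part of the theory of convex domains, the equality of the Carathéodory and Kobayashi distances, holds in all Banach spaces: S. Dineen, R. M. Timoney and J.-P. Vigué, Ann. Scuola Norm. Sup. Pisa, vol. 12 (1985), pp. 515–529.

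## 1. Necessary conditions for a bounded model.

Let $D$ be an open convex set containing $0$ in a complex Banach space $X$. Let $S$ be the set of all $u\in X^*$ with $\operatorname{Re}u<1$ on $D$. It is convex and weak\* compact, and $D$ consists of the points at which all these inequalities hold. Put

$$\|x\|_D=\max_{u\in S}|u(x)|. \tag{1}$$

A set is *balanced* if it is mapped into itself by every complex factor of modulus $\le1$. The largest balanced subset of $D$ is $D_0=\{\|x\|_D<1\}$. Thus $D$ is hyperbolic if $D_0$ is bounded, that is, if (1) is an equivalent norm on $X$. The choice of origin is immaterial: if $p$ and $-\delta p$ lie in $D$, with $\delta>0$, then $D\supset\frac{\delta}{1+\delta}(D-p)$.

If $f$ maps the unit disc holomorphically into $D$ and $f(0)=0$, then Schwarz's lemma for the half-plane, applied to each $u\circ f$, gives

$$\|f'(0)\|_D\le2. \tag{2}$$

Hence (1) agrees within a factor 2 with the Kobayashi metric at $0$.

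We consider the extremum problem

$$\beta(D)=\inf_F\ \sup_{x\in D}\|F(x)\|_D, \tag{3}$$

where $F$ runs over the holomorphic maps $D\to X$ with $F'(0)=I$. Suppose that $G$ maps $D$ biholomorphically onto a bounded domain in some Banach space. Then $G'(0)$ is an isomorphism, and it is bounded on $D_0$ by Cauchy's inequality. So $D$ is hyperbolic. The choice $F=G'(0)^{-1}G$ shows further that $\beta(D)<\infty$.

The next theorem restricts the derivative of a bounded map. It expresses that derivative, up to a small error, through independent weights which are nearly zero most of the time. We write $\mathbf E$ for expectation.

**Theorem I.** *Let $x_1,\dots,x_n\in X$ and $0<\varepsilon_j<1$. Assume that*

$$t_1x_1+\dots+t_nx_n\in D\quad\text{whenever }\operatorname{Re}t_j\le\varepsilon_j\text{ for all }j, \tag{4a}$$

$$tx_j\in D\quad\text{whenever }\operatorname{Re}t<1,\quad j=1,\dots,n. \tag{4b}$$

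*Let $\eta_j$ be independent real random variables with density $1/(\pi(1+\eta^2))$. For $L>0$ put*

$$\zeta_j=\varepsilon_j(1+i\eta_j),\qquad a_j=(1-e^{-L\zeta_j})^2\,\bar\zeta_j/\zeta_j .$$

*Then*

$$|a_j|\le4,\qquad \mathbf E\,a_j=0,\qquad \mathbf E|a_j|\le2L\varepsilon_j. \tag{5}$$

*Every holomorphic map $F$ of $D$ into a Banach space, with $\|F\|\le M$, satisfies*

$$\Big\|\,2\varepsilon_jF'(0)x_j-\mathbf E\big[a_jF(\zeta_1x_1+\dots+\zeta_nx_n)\big]\Big\|\le3\varepsilon_je^{-L}M. \tag{6}$$

**Proof:** The law of $\zeta_j$ is the harmonic measure at $0$ of the half-plane $\operatorname{Re}t<\varepsilon_j$. By (4a) we may apply Poisson's formula in each variable other than the $j$-th. The expectation in (6) then becomes $\mathbf E[a_jf(\zeta_j)]$, where $f(t)=F(tx_j)$. By (4b), $f$ is holomorphic and bounded by $M$ for $\operatorname{Re}t<1$.

Write $\int_{(\sigma)}$ for $1/(2\pi i)$ times the integral upwards along $\operatorname{Re}t=\sigma$, and put $\chi(t)=(1-e^{-Lt})^2$. For $0<\sigma<1$, closing the contour to the left gives

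$$f'(0)=\int_{(\sigma)}\frac{f}{t^2}\,dt=\int_{(\sigma)}\frac{\chi f}{t^2}\,dt+\int_{(\sigma)}\frac{(1-\chi)f}{t^2}\,dt .$$

On the line of integration $|1-\chi|\le3e^{-L\sigma}$. So the last term has norm at most $3e^{-L\sigma}M/(2\sigma)$.

Since $|\chi|\le4$ in the right half-plane, the path in the preceding term may be moved to $\operatorname{Re}t=\varepsilon_j$. There $\zeta_j$ has the density $\varepsilon_j/(\pi|t|^2)$, whence

$$2\varepsilon_j\int_{(\varepsilon_j)}\frac{\chi f}{t^2}\,dt=\mathbf E[a_jf(\zeta_j)]. \tag{7}$$

Letting $\sigma\to1$ we obtain (6).

If we take $f=1$ in (7) and move the path to $+\infty$, we find $\mathbf E\,a_j=0$. Finally $\mathbf E\,e^{-L\zeta_j}=e^{-2L\varepsilon_j}=|e^{-L\zeta_j}|^2$, so that

$$\mathbf E|a_j|=\mathbf E|1-e^{-L\zeta_j}|^2=1-e^{-2L\varepsilon_j}\le2L\varepsilon_j .$$

This proves Theorem I.³⁾

> 3) The use of an exponential factor to suppress part of a Cauchy integral is Carleman's classical device for analytic continuation.

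## 2. Sufficiency in $\ell^\infty$. Reduction to a product of half-planes.

**Theorem II.** *Let $D$ be a hyperbolic convex domain in $\ell^\infty$ containing $0$. Then there is an invertible operator $T$ on $\ell^\infty$ such that*

$$\operatorname{Re}(Tx)_j<1\quad\text{for all }x\in D\text{ and all }j. \tag{8}$$

*Consequently $D$ has a bounded model.*

We use four known facts.⁴⁾

(a) Every infinite-dimensional complemented subspace of real or complex $\ell^\infty$ is isomorphic to the whole space.

(b) If an operator $N$ on $\ell^\infty$ is not weakly compact, then $UNV=I$ for suitable operators $U,V$.

(c) The weakly compact operators on $\ell^\infty$ form a closed ideal, and their squares are compact. In particular such an operator $N$ has countable spectrum, and $I+N$ is a Fredholm operator.

(d) Let $\mu_1,\mu_2,\dots$ be finitely additive measures of uniformly bounded variation, defined on all subsets of $\mathbb N$. Then there is an infinite set $\Sigma$ with $|\mu_j|(\Sigma\setminus\{j\})\le\frac14$ for all $j\in\Sigma$.

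**Proof:** Put $X=\ell^\infty$. We identify $X^2$, $X^3$ and $\mathbb C^q\oplus X$ with $X$ by renumbering coordinates. The *rows* of an operator $T$ are the functionals $x\mapsto(Tx)_j$; they are finitely additive measures. Define $\bar Tx=\overline{T\bar x}$, and call $T$ *real* if $\bar T=T$.

Let $\mathcal P$ be the cone of those $T$ for which $\operatorname{Re}(Tx)_j$ is bounded above, uniformly in $j$ and $x\in D$. Put $\mathcal R=\mathcal P-\mathcal P$. The cone $\mathcal P$ is preserved by left multiplication with positive operators. A real operator is a difference of positive ones, by the Jordan decomposition of its rows. Hence $\mathcal R$ is preserved by left multiplication with real operators. We shall find an invertible element first in $\mathcal R$ and then in $\mathcal P$.

The set $S-S+i(S-S)$ is convex and weak\* compact, and its support function is at least $\|x\|_D$. As $D$ is hyperbolic, a fixed multiple of this set contains all coordinate functionals. Therefore

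$$I=A+iB,\qquad A,B\in\mathcal R .$$

Put

$$W=A-iB,\qquad N=I-\bar WW .$$

The operator $J=(A,B,0):X\to X^3$ belongs to $\mathcal R$ and has the left inverse $\Lambda(x,y,z)=x+iy$. We distinguish two cases.

*First case: $N$ is not weakly compact.* If $C=C_1+iC_2$ with $C_1,C_2$ real, then

$$CW+\bar C=2C_1A+2C_2B\in\mathcal R .$$

For an arbitrary operator $G$, the choice $C=\bar G-G\bar W$ makes the left side equal to $GN$. Take $U,V$ from (b) and put $Y=UN$. Then $GY\in\mathcal R$ for every $G$, and $X=X_0\oplus VX$ with $X_0=\ker Y$.

The operator $J(I-VY)\Lambda$ is a projection of $X^3$ onto $JX_0$. Its kernel $Z$ contains the third summand of $X^3$, so by (a) there is an isomorphism $G:X\to Z$. For $\delta>0$ consider

$$\delta J+GY:\ X_0\oplus VX\longrightarrow JX_0\oplus Z .$$

This operator belongs to $\mathcal R$ and is triangular. Its first diagonal entry is the isomorphism $\delta J|_{X_0}$. The second differs by $O(\delta)$ from the isomorphism $GY|_{VX}$. So the operator is invertible for small $\delta$.

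*Second case: $N$ is weakly compact.* Write $\equiv$ for equality modulo weakly compact operators. Then $\bar WW\equiv I$, and by conjugation $W\bar W\equiv I$. From $A=(I+W)/2$ and $B=(I-W)/(2i)$ we get $\bar J\equiv J\bar W$. Also $\bar\Lambda J=W$. Put

$$\Lambda'=\tfrac12(\Lambda+\bar W\bar\Lambda),\qquad R=\tfrac12(J\Lambda+\bar J\bar\Lambda).$$

Then $R$ is real, and

$$\Lambda'J\equiv I,\qquad J\Lambda'\equiv R,\qquad RJ\equiv J,\qquad R^2\equiv R. \tag{9}$$

By (c), applied to $R^2-R$, the spectrum of $R$ is countable. Choose a circle about $1$, of radius less than $1$, which misses it, and let $\Pi$ be the corresponding Riesz projection. It is real, since the circle is symmetric about the real axis. Computing the same contour integral in the quotient algebra, where $R$ is idempotent, we see that $\Pi\equiv R$.

By (9), the operator $\Pi J:X\to\Pi X^3$ has a two-sided inverse modulo weakly compact operators. By (c) it is a Fredholm operator. Thus $\Pi X^3$ is infinite-dimensional, and (a) gives a real isomorphism of it onto $X$. Composing, we obtain a Fredholm operator on $X$ which belongs to $\mathcal R$.

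The range of this operator has a complement spanned by finitely many real vectors. Compose it with a real surjection $X\to X$ whose kernel is that complement. The result is a surjection in $\mathcal R$ with a kernel of finite dimension $q$. Since $S$ separates points, there are $q$ elements of $S$ which are independent on this kernel. Adjoining them as new rows gives an invertible element of $\mathcal R$.

*Passage from $\mathcal R$ to $\mathcal P$.* In either case we may replace $D$ by its image under the invertible element found. Then

$$I=P-Q,\qquad P,Q\in\mathcal P .$$

One of $P,Q$, call it $H$, has infinitely many diagonal entries of modulus $\ge\frac12$. Apply (d) to the corresponding rows and indices. We obtain an infinite set $\Sigma$ such that the compression of $H$ to $\ell^\infty(\Sigma)$ has diagonal entries of modulus $\ge\frac12$ and differs from its diagonal by an operator of norm $\le\frac14$. This compression is invertible. Shrinking $\Sigma$, we may assume that its complement is infinite.

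Let $\rho,\rho':X\to X$ be the restrictions to $\Sigma$ and to its complement, each followed by renumbering. The operator $(\rho H,\rho'):X\to X^2$ is triangular and invertible. Hence $(\rho H+\delta\rho'P,\ \rho')$ is invertible for small $\delta>0$. So is

$$(\rho H+\delta\rho'P,\ \ \rho H+\delta\rho'Q),$$

because the difference of its two components is $\delta\rho'$. This last operator lies in $\mathcal P$, and a positive multiple of it satisfies (8).

Finally, take inverses in the Banach algebra $\ell^\infty$. The map $x\mapsto(2-Tx)^{-1}$ carries $D$ biholomorphically onto an open set of elements of norm $\le1$. This proves Theorem II.

> 4) For (a) see J. Lindenstrauss: "On complemented subspaces of $m$," Israel J. Math., vol. 5 (1967), pp. 153–156. For (b) and (d) see H. P. Rosenthal: "On relatively disjoint families of measures, with some applications to Banach space theory," Studia Math., vol. 37 (1970), pp. 13–36. It is shown there that $N$ is an isomorphism on a copy of $\ell^\infty$; the inverse then extends by the Hahn–Banach theorem. Statement (c) follows from the Dunford–Pettis property: A. Grothendieck, Canad. J. Math., vol. 5 (1953), pp. 129–173. A similar division into cases, by the same ideal, is used by D. Dosev and W. B. Johnson: "Commutators on $\ell_\infty$," Bull. London Math. Soc., vol. 42 (2010).

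## 3. Application to Hilbert space and the spaces $L^p$.

A Banach space has the *analytic Radon–Nikodym property* if every bounded holomorphic map of the disc into it has radial limits almost everywhere. Reflexive spaces, $\ell^1$ and $L^1$ have this property. A *Hardy martingale* is a martingale on the infinite torus whose $n$-th difference depends on the first $n$ variables and has only positive frequencies in the $n$-th. In a space with the analytic Radon–Nikodym property every bounded Hardy martingale converges almost surely.⁵⁾

Let $X_1$ be a complemented subspace of $X$, possibly $X$ itself, which has this property and contains an infinite unconditional basic sequence $x_1,x_2,\dots$. We take $\|x_j\|=1$. Unconditionality means that for some $K$ and all finite sums

$$\Big\|\sum s_jx_j\Big\|\le K\Big\|\sum t_jx_j\Big\|\quad\text{if }|s_j|\le|t_j|\text{ for all }j. \tag{10}$$

We may assume that the sequence is not equivalent to the unit vector basis of $\ell^1$. If it is, split it into consecutive groups of lengths $2^m$, and replace the $m$-th group by the $m$ normalized Rademacher vectors supported on it. By Khintchine's inequality the new sequence is unconditional, while the sum of its $m$-th group has norm $O(\sqrt m)$.

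There is then a convergent series $\sum t_jx_j$ with $\sum|t_j|=\infty$. Taking $\varepsilon_j=c(|t_j|+2^{-j})$ with $c$ small, we have

$$0<\varepsilon_j<1,\qquad\sum_j\varepsilon_j=\infty,\qquad\Big\|\sum_{j\le n}\varepsilon_jx_j\Big\|<1\quad\text{for all }n. \tag{11}$$

Let $\Gamma$ be the cone of finite sums $\sum t_jx_j$ with all $\operatorname{Re}t_j\le0$, and put

$$D=\{x\in X:\ \|x\|<1\}+\Gamma. \tag{12}$$

This is a convex domain which satisfies (4a,b) for every $n$.

We first check that $D$ is hyperbolic. Let $x\in D_0$. For $k=0,1,2,3$ write $i^kx=b_k+\gamma_k$, with $\|b_k\|<1$ and $\gamma_k\in\Gamma$. Then

$$\gamma_k-i^k\gamma_0=i^kb_0-b_k$$

is a finite sum $\sum_jc_{kj}x_j$ of norm less than 2. If $\gamma_0=\sum t_jx_j$, it follows that $\operatorname{Re}(i^kt_j)\le|c_{kj}|$ for each $k$. Hence $|t_j|\le\sum_k|c_{kj}|$. By (10), $\|\gamma_0\|\le8K^2$, and so $\|x\|\le1+8K^2$.

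Now suppose that $G$ is a bounded holomorphic map of $D$ into a Banach space, with $G'(0)$ invertible. Compose $G'(0)^{-1}G$ with the projection onto $X_1$. We obtain $F:D\to X_1$ with $\|F\|\le M$ and $F'(0)x_j=x_j$. Fix $L>0$ with $3e^{-L}M\le1$. With the random variables of Theorem I put

$$F_n=F(\zeta_1x_1+\dots+\zeta_nx_n),\qquad d_n=F_n-F_{n-1}.$$

We can realize $\zeta_j$ as $2\varepsilon_j\theta_j/(1+\theta_j)$, with independent $\theta_j$ uniform on the unit circle. This fraction maps the disc onto $\operatorname{Re}t<\varepsilon_j$ and fixes $0$. So $(F_n)$ is a bounded Hardy martingale, and it converges almost surely. By bounded convergence,

$$\mathbf E\,\sup_{j\ge m}\|d_j\|^2\to0\qquad(m\to\infty). \tag{13}$$

On the other hand $a_j$ has mean zero and is independent of $F_{j-1}$. Hence (6), with $n=j$, gives

$$\varepsilon_j\le\|\mathbf E[a_jF_j]\|=\|\mathbf E[a_jd_j]\|\le\mathbf E\big[|a_j|\,\|d_j\|\big]. \tag{14}$$

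By (11) there is, for each $m$, a finite set of indices $j\ge m$ over which $1\le\sum\varepsilon_j\le2$. For sums over this set, (5) and independence give

$$\mathbf E\Big(\sum|a_j|\Big)^2\le\Big(\sum\mathbf E|a_j|\Big)^2+\sum\mathbf E|a_j|^2\le16L^2+16L .$$

Summing (14) and applying the Cauchy–Schwarz inequality, we find

$$1\le(16L^2+16L)\ \mathbf E\,\sup_{j\ge m}\|d_j\|^2$$

for every $m$. This contradicts (13). We have proved:

**Theorem III.** *Let $X$ have a complemented subspace which has the analytic Radon–Nikodym property and contains an infinite unconditional basic sequence. Then $X$ contains a hyperbolic convex domain, containing $0$, on which no bounded holomorphic map has an invertible derivative at $0$. This domain has no bounded model.*

The hypothesis holds for $\ell^p$ and $L^p[0,1]$ with $1\le p<\infty$. It also holds for the spaces of compact and of bounded operators on $\ell^2$, which contain $\ell^2$ as a complemented subspace. Since $L^\infty[0,1]$ is isomorphic to $\ell^\infty$,⁶⁾ Theorems II and III together give:

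*Let $X$ be $\ell^p$ or $L^p[0,1]$, with $1\le p\le\infty$. All hyperbolic convex domains in $X$ have bounded models if and only if $p=\infty$.*

In Hilbert space the example can be made a tube over a cone. Write $|\cdot|$ for the norm of $\ell^2$, and $x_+$ for the positive part of a real sequence. Consider

$$\{(w,z)\in\mathbb C\oplus\ell^2:\ \operatorname{Re}w>|(\operatorname{Re}z)_+|\}, \tag{15}$$

and move the point $(1,0)$ to the origin. We have the identity

$$\sum_{k=0}^3|(\operatorname{Re}i^kz)_+|^2=|z|^2. \tag{16}$$

On the largest balanced subset $|w|<1$, and so $|z|<4$ by (16). Thus the domain is hyperbolic. It satisfies (4a,b) and (11) with $x_j=(0,e_j)$ and $\varepsilon_j=1/(2j)$, which is all that the martingale argument requires. So (15) has no bounded model. By contrast, the tube $\operatorname{Re}w>|\operatorname{Re}z|$ is biholomorphic to a bounded symmetric domain.⁷⁾

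> 5) A. V. Bukhvalov and A. A. Danilevich, Math. Notes, vol. 31 (1982), pp. 104–110; G. A. Edgar: "Analytic martingale convergence," J. Funct. Anal., vol. 69 (1986), pp. 268–280. For Hardy martingales see D. J. H. Garling: "On martingales with values in a complex Banach space," Math. Proc. Cambridge Philos. Soc., vol. 104 (1988), pp. 399–406. In reflexive spaces the ordinary martingale convergence theorem is enough.
>
> 6) A. Pełczyński: "On the isomorphism of the spaces $m$ and $M$," Bull. Acad. Polon. Sci., vol. 6 (1958), pp. 695–696.
>
> 7) For symmetric tubes in Banach spaces see R. Braun, W. Kaup and H. Upmeier: "A holomorphic characterization of Jordan C\*-algebras," Math. Z., vol. 161 (1978), pp. 277–290.

## 4. Application to the symmetrization of a convex domain in $\mathbb C^n$.⁸⁾

Let $D$ be a hyperbolic convex domain in $\mathbb C^n$ containing $0$, with $n\ge2$. Suppose that a biholomorphic map $G$ and a balanced domain $\Omega$ satisfy

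$$G(0)=0,\qquad\Omega\subset G(D)\subset r\Omega. \tag{17}$$

For $y\in\Omega$ apply (2) to $t\mapsto G^{-1}(ty)$. This gives $\|G'(0)^{-1}y\|_D\le2$. Hence $G'(0)^{-1}G$ is bounded by $2r$ in the norm (1), and

$$r\ge\tfrac12\beta(D). \tag{18}$$

We estimate $\beta(D)$ from above first. Represent functionals by vectors, $u(z)=(z,u)$. Among the positive definite Hermitian matrices $H$ with $(Hu,u)\le1$ for all $u\in S$, take one of largest determinant. It exists because $S$ is compact and spans $\mathbb C^n$. Choose coordinates in which $H=I$. Then $\|z\|_D\le|z|$.

John's multiplier rule applies to an extremum subject to a compact family of continuously differentiable inequalities. It provides a nontrivial relation, with non-negative coefficients, between the gradient of the function and the gradients of finitely many active constraints. Here the relation reads

$$\lambda_0z=\sum_\nu\lambda_\nu(z,u_\nu)u_\nu\quad\text{for all }z,\qquad u_\nu\in S,\quad|u_\nu|=1 .$$

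Taking traces gives $\sum\lambda_\nu=n\lambda_0$, so we may put $\lambda_0=1$. The function $\varphi(t)=2t/(2-t)$ has $\varphi'(0)=1$, and $|\varphi|<2$ for $\operatorname{Re}t<1$. Therefore

$$F(z)=\sum_\nu\lambda_\nu\,\varphi\big((z,u_\nu)\big)\,u_\nu$$

has $F'(0)=I$. For a unit vector $v$ we have $\sum\lambda_\nu|(u_\nu,v)|^2=1$, so the Cauchy–Schwarz inequality gives $|(F(z),v)|^2\le4\sum\lambda_\nu=4n$. Thus⁹⁾

$$\beta(D)\le2\sqrt n. \tag{19}$$

For the estimate from below, fix an integer $k$ with $1\le k\le n$, and let

$$D=\Big\{z:\ \sum_{j\in\Sigma}\operatorname{Re}z_j<1\ \text{ for every set }\Sigma\text{ of at most }k\text{ indices}\Big\}. \tag{20}$$

Here $\|z\|_D$ is the maximum of $|\sum_{j\in\Sigma}z_j|$ over these sets. Separating real and imaginary parts, and then signs, we see that the $k$ largest of the numbers $|z_j|$ have a sum of at most $4\|z\|_D$. Each remaining one is therefore at most $4\|z\|_D/k$. So for arbitrary numbers $a_j$

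$$\sum_j|a_jz_j|\le4\|z\|_D\Big(\max_j|a_j|+\frac1k\sum_j|a_j|\Big). \tag{21}$$

Let $F=(f_1,\dots,f_n)$ be holomorphic on $D$, with $F'(0)=I$ and $\|F\|_D\le M$. Then $|f_j|\le M$. Conditions (4a,b) hold for the coordinate vectors, with all $\varepsilon_j$ equal to any positive $\varepsilon<1/k$. Apply (6) to $f_j$ and the $j$-th coordinate vector, and sum over $j$. By (21) and (5),

$$2n\varepsilon\le\mathbf E\sum_j|a_jf_j(\zeta_1,\dots,\zeta_n)|+3n\varepsilon e^{-L}M\le4M\Big(4+\frac{2nL\varepsilon}{k}\Big)+3n\varepsilon e^{-L}M .$$

Dividing by $2n\varepsilon M$ and letting $\varepsilon\to1/k$, we obtain

$$\frac1M\le\frac{8k}{n}+\frac{4L}{k}+\frac32e^{-L}.$$

Take $L=\log n$ and $k=\lceil\sqrt{nL/2}\,\rceil$. Then, for $n\ge2$,

$$\frac1M\le8\sqrt2\,\sqrt{\frac{\log n}{n}}+\frac{19}{2n}<20\sqrt{\frac{\log n}{n}}. \tag{22}$$

The example can be made bounded. Intersect (20) with a ball about $0$ so large that $D_0$ is unchanged. Suppose that $\beta$ were less than $\frac1{20}\sqrt{n/\log n}$ for arbitrarily large such balls. Montel's theorem would then give a map on (20) with $F'(0)=I$ and $M\le\frac1{20}\sqrt{n/\log n}$, contrary to (22). Together with (18) and (19) this proves:

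**Theorem IV.** *Let $n\ge2$. Every hyperbolic convex domain $D\subset\mathbb C^n$ containing $0$ has $\beta(D)\le2\sqrt n$. There is a bounded convex domain containing $0$ for which*

$$\beta(D)\ge\frac1{20}\sqrt{\frac n{\log n}} .$$

*For this domain, every biholomorphic map $G$ and every balanced domain $\Omega$ with $G(0)=0$ and $\Omega\subset G(D)\subset r\Omega$ satisfy*

$$r\ge\frac1{40}\sqrt{\frac n{\log n}} .$$

A power of $n$ is lost even when the Kobayashi metric at the centre is Euclidean up to an absolute factor. Take

$$D=\{z\in\mathbb C^n:\ |(\operatorname{Re}z)_+|<1\}.$$

By (16), $\|z\|_D\le|z|\le2\|z\|_D$. Conditions (4a,b) hold for $\varepsilon<n^{-1/2}$. Let $F'(0)=I$ and $|F|\le M$. We argue as before, using the Cauchy–Schwarz inequality in place of (21), and $\mathbf E|a_j|^2\le8L\varepsilon$. This gives

$$2n\varepsilon\le M\sqrt{8nL\varepsilon}+3n\varepsilon e^{-L}M .$$

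With $L=\log n$ and $\varepsilon\to n^{-1/2}$ we find $M\ge\frac25\,n^{1/4}/\sqrt{\log n}$. So for this domain (17) requires $r\ge n^{1/4}/(10\sqrt{\log n})$.

Some questions are left open. We have not closed the gap of $\sqrt{\log n}$ in Theorem IV, and its lower bound concerns the prescribed centre only. Theorems II and III do not decide the spaces $c_0$ and $C[0,1]$, nor spaces without unconditional basic sequences. In particular we do not know whether there is a separable space of infinite dimension in which every hyperbolic convex domain has a bounded model.

> 8) When $\Omega$ is a ball, the reciprocal of the best ratio in (17) is the squeezing function. Upper bounds for the ratio depending only on $n$ are due to S. Frankel, Proc. Sympos. Pure Math., vol. 52, part 2 (1991), pp. 183–208. See also K.-T. Kim and L. Zhang, Pacific J. Math., vol. 282 (2016), pp. 341–358, and N. Nikolov and L. Andreev, Internat. J. Math., vol. 28 (2017), 1750031. Explicit bounds, exponential in $n$, are given by G. Bharali and N. Nikolov: "Explicit universal bounds for squeezing functions of ($\mathbb C$-)convex domains," arXiv:2310.08385. The familiar lower bound, which gives $\sqrt n$ for the polydisc, compares the Kobayashi indicatrix with $\Omega$. It gives nothing when $\Omega$ may be chosen freely, as it may here.
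>
> 9) This is the argument for projections of norm $\sqrt n$ (M. I. Kadec and M. G. Snobar, Math. Notes, vol. 10 (1971), pp. 694–696), combined with the Cayley transform. The map $F$ is not asserted to be one-to-one.
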